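# Whitened Minimum Distance Estimators in Linear Regression: A Sharp Fourth Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized minimum distance estimator whitens the regression errors and then minimizes a Cramér–von Mises type distance. With independent errors, its Hodges–Lehmann version is never much worse than least squares. We ask whether such a guarantee survives whitening. For linear errors with smooth symmetric innovations $\xi$ of finite variance, it survives exactly when $P(|\xi|>x)=O(x^{-4})$. Under this condition the loss against generalized least squares is bounded uniformly over all linear filters and all whitening matrices. Otherwise the symmetric square root has arbitrarily small efficiency, even for nearly white invertible moving averages. For tail index $\nu\in(2,4)$, the exact worst-case rate in the location model is $n^{-(1-2/\nu)}$, while least squares keeps the rate $n^{-1/2}$.

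*Keywords*: Heavy tails; Linear process; Minimum distance estimation; Relative efficiency; Whitening

## 1 Introduction

Suppose that the observations obey the linear regression model
$$
y_i=x_i'\beta+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}
$$
where the $x_i\in\mathbb R^p$ are nonrandom and the centered errors have a known covariance matrix $\Omega$.

For independent and identically distributed (i.i.d.) errors, Koul and DeWet (1983) and Koul (2002) developed minimum distance (m.d.) estimators of $\beta$ from a Cramér–von Mises (CvM) type distance with an integrating measure $H$. When $H$ is Lebesgue measure, the efficiency relative to least squares is that of the Wilcoxon procedure. It is therefore at least $108/125$, by Hodges and Lehmann (1956).

Kim (2017) treated dependent errors by applying the m.d. method after multiplying the data by a matrix $Q$ with $Q'Q=\Omega^{-1}$. The simulations there favor the symmetric root over a Cholesky root and, for non-Gaussian innovations, over generalized least squares (GLS). Whitened errors, however, are only uncorrelated. For a stationary linear process they essentially form an all-pass series; see Breidt, Davis and Trindade (2001). This raises a question. *For which innovation laws does the whitened m.d. estimator retain a positive lower bound on its efficiency relative to GLS?*

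Earlier results on robust estimation restrict the form of the dependence. Gastwirth and Rubin (1975) and Wu (2007) treat short memory, Koul and Surgailis (1997) treat regularly varying long memory, and Jurečková, Koul and Picek (2026) treat autoregressive errors. Our question requires bounds that are uniform over all orthogonal transforms of an i.i.d. sequence. Bercu and Bryc (2007) used products of characteristic functions to prove convergence of the empirical measure of such transforms with small entries. The inequalities of Bobkov and Götze (2010) are rotation invariant, but they require exponential tails and control the empirical distribution function (d.f.) only to order about $n^{-1/3}$.

We show that the answer is a weak fourth moment condition, and we find the exact rate below that threshold. The closest precedent for the lower bound is Surgailis (2004). He showed that single large innovations with tail index in $(2,4)$ can dominate sums of bounded functions of a long memory moving average. We use the same mechanism for filters whose spectral density is almost constant.

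Section 2 defines the estimator. Section 3 gives the upper bounds and Section 4 shows that they are sharp. Proofs are in the Appendix. We write $\langle\cdot,\cdot\rangle_H$ and $|\cdot|_H$ for the inner product and norm of $L^2(H)$, also for vector-valued functions, and $\|\cdot\|$ for the Euclidean or $\ell^2$ norm. Unless stated otherwise, the positive constants $c,C$ depend only on $p$, $H$, the innovation law and the tail exponent $\nu$.

## 2 Whitened errors & CvM type distance

Let $\xi$ and $\xi_j$, $j\in\mathbb Z$, be i.i.d. with mean zero and variance one. Assume that
$$
\varepsilon_i=\sum_jG_{ij}\xi_j,
$$
where $G$ has $n$ linearly independent rows in $\ell^2(\mathbb Z)$, so that $\Omega=GG'$. Let $Q$ be any $n\times n$ matrix with $Q'Q=\Omega^{-1}$. Then $M=QG$ has orthonormal rows $M_i$, and the whitened errors are $\eta_i=\sum_jM_{ij}\xi_j$. Denote their d.f.'s and densities by $F_i$ and $f_i$. The matrices $G$, $Q$ and the full rank design matrix $X$ may vary arbitrarily with $n$, with $p$ fixed.

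Put $A=(X'\Omega^{-1}X)^{-1/2}$ and let $d_i'$ be the rows of $QXA$, so that $\sum_id_id_i'=I_p$. In the parameter $u=A^{-1}(b-\beta)$, the distance of Kim (2017) is $\mathcal L(u)=|U(\cdot,u)|_H^2$, where
$$
U(y,u)=\sum_{i=1}^nd_i\{I(\eta_i\le y+d_i'u)+I(\eta_i\le -y+d_i'u)-1\}.
$$
Let $\hat u=A^{-1}(\hat\beta-\beta)$ be any measurable choice with $\mathcal L(\hat u)\le\inf\mathcal L+1/n$. On this scale the GLS error is $\sum_i d_i\eta_i$, whose covariance is exactly $I_p$. The size of $\hat u$ therefore measures the loss against GLS.

Finally, define
$$
U_0=U(\cdot,0),\qquad \Gamma(y)=\sum_id_id_i'f_i(y),\qquad
\tilde u=-\frac12\Big(\int\Gamma^2dH\Big)^{-1}\int\Gamma U_0\,dH .
$$

## 3 Asymptotic behavior of $\hat\beta$

For $2<\nu\le4$, let
$$
\Lambda_\nu=\sup_{x>0}x^\nu P(|\xi|>x),\qquad r_n=n^{2/\nu-1/2}.
$$
We use the following assumptions.

**(a.1)** $\xi$ is symmetric and has a positive continuous density $f$. Its characteristic function satisfies $|\varphi(t)|+|\varphi'(t)|=O(|t|^{-7})$.

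**(a.2)** $H$ is nonzero and symmetric. It is the sum of a finite measure and a measure with a bounded Lebesgue density.

**(a.3)** $\int ff''\,dH\ne0$.

*Remark 3.1.* Assumption (a.1) holds for the standardized normal, logistic and Student laws, and for finite scale mixtures of normals. It excludes the Laplace law. Assumption (a.3) is needed only for the lower bounds. It is automatic for Lebesgue measure, since then $\int ff''=-\int f'^2$. For a point mass at zero, which gives an estimator of least absolute deviation type, it means $f''(0)\neq0$.

The first theorem linearizes the estimator without any mixing condition.

**Theorem 3.1.** *Assume (a.1) and (a.2). Then $\|\tilde u\|\le C|U_0|_H$. If $T_n\ge1$, $|U_0|_H=O_p(T_n)$ and*
$$
\sum_i\|d_i\|^2\min(1,T_n\|d_i\|)\to0,\tag{3.1}
$$
*then $\hat u=\tilde u+o_p(T_n)$.*

**Proof.** See Appendix. ∎

**Theorem 3.2.** *Assume (a.1), (a.2) and $\Lambda_\nu<\infty$ for some $2<\nu\le4$. For all $n,G,Q,X$ and $t\ge1$,*
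$$
P(|U_0|_H>tr_n)\le Ct^{-\nu/2},\tag{3.2}
$$
*and $E|U_0|_H^2\le C$ when $\nu=4$. If (3.1) holds with $T_n=r_n$, then*
$$
\limsup_{n\to\infty}P\big(\|A^{-1}(\hat\beta-\beta)\|>tr_n\big)\le Ct^{-\nu/2}.\tag{3.3}
$$

**Proof.** See Appendix. ∎

*Remark 3.2.* For $\nu=4$ we have $r_n=1$, and (3.1) is Noether's condition $\max_i\|d_i\|\to0$. The loss against GLS is then bounded by a constant that does not depend on the filter, the root or the design. Long memory and nonstationary errors are included.

## 4 Comparison with the GLS estimator

This section concerns the location model $y_i=\beta+\varepsilon_i$ with the symmetric root $Q=\Omega^{-1/2}$ and the causal errors
$$
\varepsilon_i=\sum_{k\ge0}g_k\xi_{i-k}.
$$
The function $g(z)=\sum g_kz^k$ ranges over the class $\mathcal G$ of power series with real coefficients and $g_0=1$ that extend continuously, without zeros, to the closed unit disc. Let $\|\cdot\|_\infty$ be the supremum norm on that disc. When $\|g-1\|_\infty$ is small, $\Omega$ is close to the identity in operator norm for every $n$.

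**Theorem 4.1.** *Assume (a.1)–(a.3). For every polynomial $g\in\mathcal G$ there is a finite $V(g)$ with $\hat u\to_dN(0,V(g))$, so that the efficiency relative to GLS is $1/V(g)$.*

*(i) If $\Lambda_4<\infty$, then $\sup_gV(g)<\infty$.*

*(ii) If $\Lambda_4=\infty$, then $\sup\{V(g):\|g-1\|_\infty<\tau\}=\infty$ for every $\tau>0$.*

**Proof.** See Appendix. ∎

For moving averages of infinite order, the rate itself can be lost.

**Theorem 4.2.** *Assume (a.1)–(a.3) and let $\tau>0$. Suppose that either*

*(i) $\Lambda_4=\infty$ and $\ell_n=1$, or*

*(ii) $x^\nu P(|\xi|>x)$ has a finite positive limit for some $2<\nu<4$, and $0<\ell_n=o(r_n)$.*

*Then there is a single $g\in\mathcal G$ with $\|g-1\|_\infty<\tau$ such that $\sqrt n\,|\hat\beta-\beta|/\ell_n\to\infty$ in probability along a subsequence.*

**Proof.** See Appendix. ∎

**Corollary 4.1.** *Let $\xi$ be a standardized Student variable with $\nu>2$ degrees of freedom, and let $H$ be Lebesgue measure or a point mass at zero. The efficiency $1/V(g)$ is bounded away from zero if and only if $\nu\ge4$. For $\nu<4$,*
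$$
\hat\beta-\beta=O_p(n^{-(1-2/\nu)})\quad\text{for every }g\in\mathcal G,
$$
*and no rate of smaller order has this property.*

**Proof.** Only (3.1) remains to be checked. Let $\mathbf 1$ be the vector of ones and $d=(d_1,\dots,d_n)'$. Fejér's theorem, applied to $(|g|^2-g(1)^2)^2$, gives $\|\Omega\mathbf 1-g(1)^2\mathbf 1\|=o(\sqrt n)$. By the spectral theorem,
$$
\|\Omega^{-1/2}\mathbf 1-g(1)^{-1}\mathbf 1\|\le(\min|g|)^{-3}\,\|\Omega\mathbf 1-g(1)^2\mathbf 1\|.\tag{4.1}
$$
Hence $\|d-n^{-1/2}\mathbf 1\|\to0$. This implies (3.1) whenever $T_n=o(\sqrt n)$, because $x^2\min(1,T_n|x|)$ has derivative at most $3|x|$ in modulus. ∎

Thus $t_4$ innovations are safe although their fourth moment is infinite. With $t_3$ innovations the worst-case rate is $n^{-1/3}$.

*Remark 4.1.* Let $g$ be a polynomial, $H$ Lebesgue measure and $Q$ the lower triangular Cholesky root. Then $\eta_i$ is a standardized prediction error, which approaches $\xi_i$ geometrically fast. The proof of Theorem 4.1 gives the i.i.d. efficiency, which is at least $108/125$. The efficiencies of the two roots can therefore differ by an unbounded factor.

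*Remark 4.2.* The Cholesky root is not safe for general linear errors. Take as errors the all-pass series $\eta_i^\circ$ in the proof of Theorem 4.1. Then $\Omega$ and both roots equal the identity, and the limiting variance is still $V(g)$. This example also shows that the last simplification in Remark 3.4 of Kim (2017) needs more than uncorrelated, identically distributed transformed errors. For Lebesgue $H$ it would give $V(g)\le125/108$.

## Appendix

**Preliminaries.** By (a.1), for small enough $c$ the function $\omega(t)=(1+ct^2)^{-7/2}$ satisfies $|\varphi|\le\omega$ and $|\varphi'|\le C\omega$. Also $\prod_j\omega(t_j)\le\omega((\sum_jt_j^2)^{1/2})$.

Let $F_a,f_a$ be the d.f. and density of $\xi_a=\sum_ja_j\xi_j$. Put $\|v\|_*=\sup|v|+\|v\|_{L^2(\mathbb R)}$. This norm is translation invariant, and $|v|_H\le C\|v\|_*$.

For $1/2\le\|a\|\le1$, the characteristic function of $\xi_a$ is dominated by $\omega(t/2)$ and is $|t|$-Lipschitz in $a$. Fourier inversion therefore gives, on this set and for $0\le k\le3$,
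$$
\|f_a^{(k)}\|_*\le C,\qquad a\mapsto f_a^{(k)}\ \text{is uniformly continuous in }\|\cdot\|_*.\tag{A.1}
$$

Fix $y_0$ with $H[-y_0,y_0]>0$. Then
$$
f_a(y)\ge c\qquad\text{for }\|a\|=1,\ |y|\le y_0.\tag{A.2}
$$
Indeed, if $\max|a_j|$ is below a small constant $c_1$, the central limit theorem and the domination above make $f_a$ uniformly close to the normal density. Otherwise, conditioning on all summands but the largest and using Chebyshev's inequality gives $f_a(y)\ge\frac34\min\{f(x):|x|\le(y_0+2)/c_1\}$.

Next, for $\|a\|=1\ge\|b\|$,
$$
E|I(\xi_a\le\cdot)-I(\xi_b\le\cdot)|_H^2\le C\|a-b\|^{2/3}.\tag{A.3}
$$
The two indicators differ at $y$ with probability at most $Ch+\|a-b\|^2/h^2$ for every $h>0$, and the Lebesgue integral of this probability is at most $\|a-b\|$. These two facts prove (A.3).

Define the odd $L^2(H)$-valued function
$$
K_a(h)=F_a(\cdot-h)-F_a(\cdot+h)+2hf_a .
$$
For unit vectors $a,b$, Taylor's formula and (A.1) give
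$$
\begin{aligned}
|K_a(h)|_H&\le C\min(|h|,|h|^3)\le Ch^2,\\
|K_a(h)-K_a(h')|_H&\le C|h-h'|\min(1,|h|+|h'|),\\
|K_a(h)+h^3f_a''/3|_H&\le Ch^4,\\
|K_a(h)-K_b(h)|_H&\le Ch^2\|f_a'-f_b'\|_* .
\end{aligned}\tag{A.4}
$$

The function $\mu(x)=E\,\xi^2\min(1,x|\xi|)$ is increasing and concave on $[0,\infty)$, with $\mu(0+)=0$ and $\mu\le1$. Put
$$
\gamma_{ik}=\sum_jM_{ij}^2M_{kj}^2,\qquad
\rho_{ik}=\sum_j|M_{ij}M_{kj}|\,\mu(|M_{ij}|+|M_{kj}|).
$$
The columns of $M$ have norm at most one. Together with the Jensen and Cauchy–Schwarz inequalities, this gives
$$
\sum_k\gamma_{ik}\le1,\qquad \rho_{ik}\le\mu(2\sqrt{\gamma_{ik}}).\tag{A.5}
$$

Let $I_i(y)=I(\eta_i\le y)-F_i(y)$. Let $J_i=I_i-\sum_jE(I_i\mid\xi_j)$ be the remainder after Hájek projection, and put $\varrho=1+\max_i\sum_{k\ne i}\rho_{ik}^2$. The next lemma takes the place of a mixing inequality.

**Lemma A.1.** *For real $c_i$ and $h_i$,*
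$$
E\Big|\sum_ic_i\{I_i(\cdot+h_i)-I_i\}\Big|_H^2\le C\sum_ic_i^2|h_i|+C\sum_{i\ne k}|c_ih_ic_kh_k|\rho_{ik},\tag{A.6}
$$
$$
E\Big|\sum_ic_iJ_i\Big|_H^2\le C\varrho\sum_ic_i^2.\tag{A.7}
$$

**Proof.** By (a.2) we may assume that $H$ is finite or is Lebesgue measure. The diagonal terms are controlled by $\int|F_i(\cdot+h)-F_i|\,dH\le C|h|$ and $\int F_i(1-F_i)\,dH\le C$.

Fix $i\ne k$ and real $s,t$. Put $s_j=sM_{ij}$ and $t_j=tM_{kj}$, so that $\sum_js_jt_j=0$. For $0\le\theta\le1$ define
$$
B_j=\varphi(s_j+t_j)-\varphi(s_j)\varphi(t_j),\qquad
Z_j=\varphi(s_j)\varphi(t_j)+\theta B_j,\qquad R_j=B_j+s_jt_jZ_j .
$$
Let $\omega_j=\max\{\omega(s_j+t_j),\omega(s_j)\omega(t_j)\}$. Clearly $|Z_j|\le\omega_j$. We claim that
$$
|B_j|\le C|s_jt_j|\,\omega_j,\qquad |R_j|\le C|s_jt_j|\,\mu(|s_j|+|t_j|)\,\omega_j.\tag{A.8}
$$

If both arguments are at most one in modulus, the first bound follows from the covariance inequality $|B_j|\le|s_jt_j|$. If both exceed one, use $|B_j|\le2\omega_j$. If $|t_j|\le1<|s_j|$, use
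$$
|B_j|\le|\varphi(s_j+t_j)-\varphi(s_j)|+|\varphi(s_j)||1-\varphi(t_j)|\le C|t_j|\omega(s_j).
$$
The remaining case is symmetric.

The second bound follows from the first when $|s_j|+|t_j|\ge1$. Otherwise write
$$
R_j=\int_0^{s_j}\!\!\int_0^{t_j}\{\varphi''(v+w)+1-\varphi'(v)\varphi'(w)\}\,dw\,dv+s_jt_j(Z_j-1).
$$
Now use $|\varphi''(v)+1|\le2\mu(|v|)$, $|\varphi'(v)|\le|v|$, $|Z_j-1|\le(|s_j|+|t_j|)^2$, and $\mu(x)\ge x\mu(1)$ for $x\le1$. This proves (A.8).

Orthonormality implies $|\sum_{j\in S}M_{ij}M_{kj}|\le1/2$ for every set $S$. Taking for $S$ the set on which $\omega_j=\omega(s_j+t_j)$, we obtain
$$
\prod_j\omega_j\le\omega\big(\sqrt{(s^2+t^2)/2}\big).
$$

Let $\Pi(\theta)=\prod_jZ_j$, and let $\Pi_j$ and $\Pi_{jl}$ denote this product with the indicated factors removed. Termwise differentiation is valid because $\sum_j(|B_j|+|Z_j-1|)<\infty$. Substituting $B_j=R_j-s_jt_jZ_j$ and using $\sum_js_jt_j=0$ gives
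$$
\Pi'=\sum_jR_j\Pi_j,\qquad
\Pi''=\sum_js_jt_j(B_j+R_j)\Pi_j+\sum_{j\ne l}R_jR_l\Pi_{jl}.
$$
With $N=1+|s|+|t|$, (A.8) and the concavity of $\mu$ yield
$$
|\Pi'|\le C|st|N^{-6}\rho_{ik},\qquad |\Pi''|\le Cs^2t^2N^{-5}(\gamma_{ik}+\rho_{ik}^2).\tag{A.9}
$$

Write
$$
\mathcal I[\Delta](x,y)=-\frac1{4\pi^2}\iint e^{-\mathrm i(sx+ty)}\frac{\Delta(s,t)}{st}\,ds\,dt .
$$
Since $\Pi(1)$ is the characteristic function of $(\eta_i,\eta_k)$ and $\Pi(0)$ is the product of its marginals, Lévy's inversion formula gives $EI_i(x)I_k(y)=\mathcal I[\Pi(1)-\Pi(0)]$. Applied to copies of $\eta_i,\eta_k$ that share only $\xi_j$, it gives
$$
E\{E(I_i(x)\mid\xi_j)E(I_k(y)\mid\xi_j)\}=\mathcal I[B_j\Pi_j(0)].
$$
By (A.8) these identities may be summed over $j$. Therefore
$$
EJ_i(x)J_k(y)=\mathcal I[\Pi(1)-\Pi(0)-\Pi'(0)].
$$

Taking increments as in (A.6) multiplies the integrand by a factor of modulus at most $|sth_ih_k|$. By (A.9), each off-diagonal covariance at $x=y$ thus has the form
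$$
\iint e^{-\mathrm i(s+t)y}\Theta(s,t)\,ds\,dt,\qquad |\Theta|\le C\kappa N^{-3},
$$
where $\kappa=|h_ih_k|\rho_{ik}$ for (A.6) and $\kappa=\gamma_{ik}+\rho_{ik}^2$ for (A.7). It is bounded by $C\kappa$, which settles the case of finite $H$.

The covariance is also integrable in $y$, by the diagonal bounds. It is the Fourier transform of $v\mapsto\int\Theta(s,v-s)\,ds$, an integrable function bounded by $C\kappa$. By Fourier inversion, its Lebesgue integral is at most $C\kappa$ in modulus. Summing over $i\neq k$, with $2|c_ic_k|\le c_i^2+c_k^2$ and (A.5) in the case of (A.7), completes the proof. ∎

**Proof of Theorem 3.1.** By (A.1) and (A.2), $c\|u\|\le|\Gamma u|_H\le C\|u\|$. This gives the bound on $\tilde u$. The rest combines Lemma A.1 with the monotonicity method of Koul (2002, Chapter 5).

Write $T=T_n$ and $\delta_n=\max\|d_i\|$. Then $\delta_n\to0$ by (3.1). Fix $B$, let $|c_i|\le\|d_i\|$ and $|h_i|\le BT\|d_i\|$, and put
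$$
S=\sum_ic_i\{I(\eta_i\le\cdot+h_i)-I(\eta_i\le\cdot)-h_if_i\}.
$$
By (A.1) and (3.1), $|ES|_H\le C\sum|c_i|\min(|h_i|,h_i^2)=o(T)$. Since $\sum_{i,k}\|d_i\|^2\|d_k\|^2\gamma_{ik}\le p\delta_n^2$, (A.5), (A.6) and Jensen's inequality give
$$
E|S-ES|_H^2\le C\{BT\delta_n+B^2T^2\mu(2\delta_n)\}=o(T^2).
$$
Hence $|S|_H=o_p(T)$.

Cover $\{\|u\|\le BT\}$ by a bounded number of balls of radius $\epsilon T$. On a ball with center $v$, the shift $d_i'u$ lies between $d_i'v\pm\epsilon T\|d_i\|$. Split each coordinate of $d_i$ into its positive and negative parts, and apply the bound on $S$ at these two extreme shifts. Their linear terms differ by at most $C\epsilon T$ in norm. Monotonicity of the indicators, the symmetry of $H$ and $f_i$, and the arbitrariness of $\epsilon$ give
$$
\sup_{\|u\|\le BT}|U(\cdot,u)-U_0-2\Gamma u|_H=o_p(T).\tag{A.10}
$$

For a unit vector $e$, the function $r\mapsto e'U(y,re)$ is nondecreasing. So, uniformly in $e$ and $r\ge BT$,
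$$
C|U(\cdot,re)|_H\ge\int_{[-y_0,y_0]}e'U(y,BTe)\,dH\ge cBT-C|U_0|_H-o_p(T).
$$
As $\mathcal L(\hat u)\le|U_0|_H^2+1/n$, it follows that $\hat u=O_p(T)$. By (A.10), both $u=\hat u$ and $u=\tilde u$ satisfy
$$
\mathcal L(u)=|U_0+2\Gamma\tilde u|_H^2+4|\Gamma(u-\tilde u)|_H^2+o_p(T^2).
$$
Comparing the two values proves the theorem. ∎

**Lemma A.2.** *Let $Y_j=\sum_id_iK_{M_i}(M_{ij}\xi_j)$. Then $E|U_0-\sum_jY_j|_H^2\le C\varrho$.*

**Proof.** Put $w_j=\sum_i\|d_i\|M_{ij}^2$. The Cauchy–Schwarz inequality and (A.4) give
$$
\sum_jw_j\le\sqrt{pn},\qquad\sum_jw_j^2\le p,\qquad|Y_j|_H\le Cw_j\xi_j^2.\tag{A.11}
$$
In particular $\sum_jY_j$ converges almost surely.

Let $F_{ij}$ be the d.f. of $\eta_i-M_{ij}\xi_j$. Then $\|F_i-F_{ij}\|_*\le CM_{ij}^2$. For $|M_{ij}|\le1/2$ this follows from Taylor's formula, $E\xi=0$ and (A.1). For $|M_{ij}|>1/2$ it holds because the supremum and $L^1$ norms of the difference are at most one. Since $P(\eta_i\le y\mid\xi_j)=F_{ij}(y-M_{ij}\xi_j)$, we obtain
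$$
E\{I_i(\cdot)+I_i(-\cdot)\mid\xi_j\}=K_{M_i}(M_{ij}\xi_j)-2M_{ij}\xi_jf_i+e_{ij},\qquad|e_{ij}|_H\le CM_{ij}^2,\tag{A.12}
$$
where $e_{ij}$ is a centered function of $\xi_j$. Consequently
$$
U_0-\sum_jY_j=\sum_id_i\{J_i(\cdot)+J_i(-\cdot)\}-2\sum_id_i\eta_if_i+\sum_j\sum_id_ie_{ij}.
$$
The first sum is controlled by (A.7). The second has bounded mean square norm because the $\eta_i$ are uncorrelated. By independence, the third has mean square norm at most $C\sum w_j^2$. ∎

**Proof of Theorem 3.2.** If $0<\theta\le1$ and $\theta<\nu-2$, then $\mu(x)\le x^\theta E|\xi|^{2+\theta}<\infty$. By (A.5) and Hölder's inequality,
$$
\varrho\le C_\theta n^{1-\theta}.\tag{A.13}
$$
The choice $\theta=2-4/\nu$ gives $\varrho\le Cr_n^2$. By Lemma A.2, it remains to bound the sum of the independent symmetric variables $Y_j$.

Let $\nu=4$. Integrating the tail bound gives
$$
E\min(|h\xi|^2,|h\xi|^6)\le\Lambda_4h^4\Big(\int_0^16v\,dv+\int_1^\infty2v^{-3}dv\Big)=4\Lambda_4h^4 .
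$$
By (A.4) and Minkowski's inequality, $E|Y_j|_H^2\le Cw_j^2$. Hence $E|\sum Y_j|_H^2\le C$.

Let $\nu<4$. Truncating each $Y_j$ at norm $x$ and using (A.11), we find
$$
P\Big(\Big|\sum_jY_j\Big|_H>x\Big)\le\sum_jE\min(1,|Y_j|_H^2/x^2)\le Cx^{-\nu/2}\sum_jw_j^{\nu/2}.
$$
By Hölder's inequality, the last sum is at most $(\sum w_j)^{2-\nu/2}(\sum w_j^2)^{\nu/2-1}\le Cr_n^{\nu/2}$. This proves (3.2), and (3.3) follows from Theorem 3.1. ∎

**The unfavorable filters.** For $g\in\mathcal G$, let $a=(a_k)_{k\in\mathbb Z}$ be the Fourier coefficients of $g/|g|$ on the unit circle. They are real, and $\|a\|=1$. Define
$$
\Psi_g(x)=\sum_k\langle K_a(a_kx),f_a\rangle_H .
$$
This odd function is the nonlinear part of the total effect of one innovation of size $x$. To make it large we need a bounded polynomial with many skewed coefficients. We use the Rudin–Shapiro construction with cube roots of unity; compare Rider (1966).

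Let $L=3^r$. For $0\le m<L$ with ternary digits $m_0,\dots,m_{r-1}$, put
$$
s_m=2\cos\{2\pi(m_0m_1+\dots+m_{r-2}m_{r-1})/3\}\in\{2,-1\}.
$$
Let $W=(e^{2\pi\mathrm ijk/3})_{0\le j,k\le2}$ and $D_l=\operatorname{diag}(1,z^{3^l},z^{2\cdot3^l})$. Then $\sum s_mz^m$ is the sum of $\mathbf 1'D_0WD_1\cdots WD_{r-1}\mathbf 1$ and the same expression with $\overline W$ in place of $W$. Since $W/\sqrt3$ is unitary, $|\sum s_mz^m|\le2\sqrt{3L}$ for $|z|\le1$. Using $s_m^3=3s_m+2$, we also get
$$
\sum_ms_m^3=2L+O(\sqrt L).\tag{A.14}
$$
The polynomial
$$
P_L(z)=L^{-1/2}\sum_{m<L}s_m(2z^{3m+1}+z^{3m+2})
$$
therefore satisfies $\|P_L\|_\infty\le11$ for every $L$.

**Lemma A.3.** *Assume (a.1)–(a.3). For every sufficiently small $\alpha>0$ there are $\kappa,c_0>0$ and $0<\Delta\le\alpha$ with the following property. Let $b\in\mathcal G$ be a polynomial with $\|b-1\|_\infty<\Delta$, let $0<\delta\le\Delta$, and put*
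$$
g^{[L]}=(1+\alpha z)\,b\,(1+\delta P_L),\qquad x_L=2\kappa\sqrt L/\delta .
$$
*Then, for all large $L$, we have $|\Psi_{g^{[L]}}(x)|\ge c_0L$ whenever $x_L\le|x|\le2x_L$.*

**Proof.** Let $q_k$ be the Fourier coefficients of $\sqrt L(P_L-\overline{P_L})$. They satisfy $q_{-k}=-q_k$, and
$$
(q_{3m},q_{3m+1},q_{3m+2})=(0,2s_m,s_m),\qquad0\le m<L.
$$
Let $v$ be the convolution of $q$ with the coefficients of $(1+\alpha z)/|1+\alpha z|$. The latter function equals $1+\frac\alpha2(z-z^{-1})$ plus a remainder whose coefficients have $\ell^1$ norm $O(\alpha^2)$. Thus $\max|v_k|\le C$ and $\sum|v_k|\le CL$. Since $\sum q_k^3=0$,
$$
\sum_kv_k^3=\frac{3\alpha}2\sum_kq_k^2(q_{k-1}-q_{k+1})+O(\alpha^2L)=-6\alpha\sum_ms_m^3+O(\alpha^2L).
$$
By (A.14), $|\sum v_k^3|\ge\alpha L$ for small $\alpha$ and large $L$. Moreover $\|g^{[L]}-1\|_\infty\le C\alpha$, so (A.1) and (a.3) give $|\langle f_a'',f_a\rangle_H|\ge c$ for small $\alpha$.

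Let $a^*$ be the coefficients of $(1+\alpha z)b/|(1+\alpha z)b|$. They are absolutely summable and do not depend on $L$. Uniformly on the circle,
$$
\frac{1+\delta P_L}{|1+\delta P_L|}=1+\frac\delta2(P_L-\overline{P_L})+O(\delta^2),\qquad\frac b{|b|}=1+O(\Delta).
$$
For $x=2\lambda\sqrt L/\delta$ with $\kappa\le\lambda\le2\kappa$, Parseval's identity therefore gives
$$
xa=xa^*+\lambda v+e,\qquad\|e\|\le C\kappa\Delta\sqrt L .
$$
By the second line of (A.4), deleting $xa^*$ from the arguments of $K_a$ changes $\Psi$ by at most $Cx\sum|a_k^*|=o(L)$. Deleting $e$ then changes it by at most $C\kappa^2\Delta L$. The third line of (A.4) now yields
$$
|\Psi_{g^{[L]}}(x)|\ge(c\alpha\kappa^3-C\kappa^4-C\kappa^2\Delta)L-o(L).
$$
Choose first $\kappa$ and then $\Delta$ small enough. ∎

**Proof of Theorem 4.1.** Let $g$ be a polynomial. Put $M^\circ_{ij}=a_{i-j}$ and $\eta_i^\circ=\sum_jM_{ij}^\circ\xi_j$.

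The matrix $\Omega$ is a section of the banded doubly infinite matrix with symbol $|g|^2$. Expand the inverse square roots of both matrices in the binomial series about $\max|g|^2$ times the identity. The terms decay geometrically in norm. The $k$th term has bandwidth at most $k\deg g$, and its $i$th row is the same for both matrices when $k\deg g<\min(i,n+1-i)$. Hence, for some $\vartheta<1$ and $C_g$ depending on $g$,
$$
|a_k|\le C_g\vartheta^{|k|},\qquad
\|M_i-M_i^\circ\|+|(\Omega^{-1/2}\mathbf 1)_i-g(1)^{-1}|\le C_g\vartheta^{\min(i,n+1-i)}.
$$
It follows that $\sum_i|d_i-n^{-1/2}|=O(n^{-1/2})$ and $|\Gamma-f_a|_H\to0$. By (A.3),
$$
E\Big|U_0-n^{-1/2}\sum_iS_i\Big|_H^2\to0,\qquad S_i(y)=I(\eta_i^\circ\le y)+I(\eta_i^\circ\le-y)-1 .
$$

Also by (A.3), $S_0$ is approximated in mean square, at a geometric rate in $k$, by functions of $\xi_{-k},\dots,\xi_k$. Thus $E\langle S_0,S_k\rangle_H$ is summable, and $E|U_0|_H^2=O(1)$.

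Put $\zeta_i=\langle S_i,f_a\rangle_H$. A centered, square integrable stationary function of an i.i.d. sequence obeys the central limit theorem if $\sum_k\|\zeta_0-E(\zeta_0\mid\xi_{-k},\dots,\xi_k)\|_{L^2}<\infty$ (Billingsley, 1968, Theorem 21.1). The limiting variance is $\sigma^2=\lim n^{-1}\operatorname{Var}\sum_{i\le n}\zeta_i$. Theorem 3.1 now gives asymptotic normality, with
$$
V(g)=\sigma^2/(4|f_a|_H^4).
$$
Part (i) follows from (3.3).

For (ii), write $E(\zeta_i\mid\xi_j)=\pi_{i-j}(\xi_j)$. The norms $\|\pi_k(\xi)\|_{L^2}$ are summable by (A.12). A variance is at least that of the Hájek projection, so $\sigma\ge\|\sum_k\pi_k(\xi)\|_{L^2}$. Since $\sum a_k=\sum a_k^2=1$, (A.12) gives
$$
V(g)^{1/2}\ge c\,\|\Psi_g(\xi)\|_{L^2}-C,
$$
with constants free of $g$. For any fixed $\alpha,b,\delta$ as in Lemma A.3 and large $L$,
$$
E\Psi_{g^{[L]}}(\xi)^2\ge c_0^2L^2P(x_L\le|\xi|\le2x_L).
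$$
The intervals $[x_L,2x_L]$ cover a half-line, because $x_{3L}=\sqrt3x_L$. If the right side were bounded in $L$, summing a geometric series would give $\Lambda_4<\infty$. Therefore
$$
\Lambda_4=\infty\quad\text{implies}\quad\limsup_{L\to\infty}V(g^{[L]})=\infty.\tag{A.15}
$$
Taking $\alpha$ small proves (ii). ∎

**Proof of Theorem 4.2.** We may assume $\tau<1/2$. Fix $\alpha$ so small that all filters of Lemma A.3 lie within $\tau$ of $1$.

*Claim.* For every $b,\delta$ allowed in Lemma A.3 and every integer $m\ge1$, there are $L$, a sample size $n\ge m$, and a neighborhood of $g^{[L]}$ in $(\mathcal G,\|\cdot\|_\infty)$ on which
$$
P(|\hat u|\le m\ell_n)\le1/m.\tag{A.16}
$$

The claim implies the theorem. Start from $b_1=1$, apply the claim at step $m$ to $b_m,\delta_m$, and put $b_{m+1}=b_m(1+\delta_mP_{L_m})$. Since $\|P_L\|_\infty\le11$, we can choose $\delta_m$ before $L_m$, so small that $\|b_{m+1}-1\|_\infty<\Delta$ and the new filter is interior to the preceding neighborhood. Shrink the neighborhoods to nested closed balls inside $\{\|g-1\|_\infty<\tau\}$ with radii tending to zero. Their common point satisfies (A.16) at every step, and $A^{-1}\asymp\sqrt n$.

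To prove the claim, it suffices to find a sequence of models $(g^{[L]},n)$, with $n\to\infty$, that satisfies the hypotheses of Theorem 3.1 and
$$
\limsup P(|\tilde u|<\lambda T_n)<1/m\quad\text{for some }\lambda>\limsup m\ell_n/T_n.\tag{A.17}
$$
Indeed, for fixed $n$ both $d$ and $M$ are continuous in $g$. By (A.1) and (A.3), so are $\Gamma\in L^2(H)$ and $U_0\in L^2(P\times H)$. Take neighborhoods on which $d$, $\Gamma$ and $U_0$ change by at most $1/n$. Theorem 3.1 applies to every sequence of filters chosen from them, and $\tilde u$ changes by $o_p(T_n)$. Hence (A.16) holds throughout the neighborhood for large $n$.

In case (i), take $T_n=1$ and $\lambda=m+1$. By (A.15), a suitable fixed $L$ gives (A.17).

In case (ii), fix a large number $N$, let $L\to\infty$, and put
$$
n=\lceil N/P(x_L\le|\xi|\le2x_L)\rceil,\qquad T_n=r_n,\qquad g=g^{[L]}.
$$
Then $L\asymp n^{2/\nu}=o(n)$ and $L/\sqrt n\asymp r_n$. From here on, constants may depend on $\alpha,b,\delta,N$.

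*Step 1: comparison with the stationary filter.* The doubly infinite covariance matrix has bounded norm and bandwidth $O(L)$, so $\|\Omega\mathbf 1-g(1)^2\mathbf 1\|=O(\sqrt L)$. By (4.1), $\|d-n^{-1/2}\mathbf 1\|\to0$, and (3.1) holds. By (3.2), $|U_0|_H=O_p(r_n)$.

By Bernstein's inequality, the derivatives of $|g|$ and $g/|g|$ on the circle are $O(L)$. If $v_k$ are the Fourier coefficients of either function, the Cauchy–Schwarz inequality gives $\sum|k|v_k^2=O(L)$.

Let $\Sigma$ be the $n\times n$ Toeplitz matrix with symbol $|g|$. Then $\Omega-\Sigma^2$ is nonnegative definite, and its trace is $O(L)$ by the last bound. Operator monotonicity of the square root makes $R=\Omega^{1/2}-\Sigma$ nonnegative definite. As $|g|\ge1/2$,
$$
\operatorname{tr}R\le\operatorname{tr}\{R(\Omega^{1/2}+\Sigma)\}=\operatorname{tr}(\Omega-\Sigma^2)=O(L).
$$
Since $G(M^\circ)'=\Sigma$, we conclude that
$$
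\sum_i\|M_i-M_i^\circ\|^2=2\operatorname{tr}(\Omega^{-1/2}R)=O(L)=o(n).\tag{A.18}
$$

*Step 2: reduction to independent summands.* By (A.1) and (A.18), $|\Gamma-f_a|_H\to0$. Taking $\theta$ slightly above $2-4/\nu$ in (A.13) gives $\varrho=o(r_n^2)$. Lemma A.2 then shows that
$$
-2|\Gamma|_H^2\,\tilde u=\sum_j\Phi_j(\xi_j)+o_p(r_n),\qquad
\Phi_j(x)=\sum_{i=1}^nd_i\langle K_{M_i}(M_{ij}x),f_a\rangle_H.\tag{A.19}
$$
In $\Phi_j$, replace successively $d_i$ by $n^{-1/2}$, $K_{M_i}$ by $K_a$, $M_{ij}$ by $a_{i-j}$, and the range of $i$ by $\mathbb Z$. By (A.4) and $x_L^2=O(L)$,
$$
\begin{aligned}
&\sum_{j=1}^n\sup_{|x|\le2x_L}|\Phi_j(x)-n^{-1/2}\Psi_g(x)|\\
&\quad\le\frac{CL}{\sqrt n}\Big\{n\|d-n^{-1/2}\mathbf 1\|+\sum_i\|f_i'-f_a'\|_*+\sum_i\|M_i-M_i^\circ\|+\sum_k|k|a_k^2\Big\}.
\end{aligned}
$$
Each term in braces is $o(n)$, by Step 1 and (A.1). By Lemma A.3, for large $L$ at least $n/2$ indices $j$ satisfy
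$$
|\Phi_j(x)|\ge h_n:=\frac{c_0L}{2\sqrt n}\qquad\text{for all }x_L\le|x|\le2x_L .
$$

*Step 3: anticoncentration.* Among these indices, the number with $x_L\le|\xi_j|\le2x_L$ is binomial with mean at least $N/2$. It is therefore at least $N/4$ with probability at least $1-8/N$.

The functions $\Phi_j$ are odd. Given all the $|\xi_j|$, the summands in (A.19) thus carry independent fair signs. By Erdős (1945), a randomly signed sum of $k$ numbers of modulus at least $h$ lies in a given open interval of length $2h$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. Hence
$$
P\Big(\Big|\sum_j\Phi_j(\xi_j)\Big|<h_n\Big)\le\frac8N+\frac2{\sqrt N}.
$$
Choose $N$ so that the right side is below $1/m$. Since $h_n\asymp r_n$, $|\Gamma|_H\le C$ and $\ell_n=o(r_n)$, (A.19) gives (A.17) for a small $\lambda>0$. ∎
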